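# Minimax Dynamic Regret for Adversarial Linear Mixture MDPs without Resets or Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret along a single trajectory of a linear mixture MDP with an unknown transition and adversarial full-information rewards. Existing guarantees need the environment to erase the past, either by resets or by fast mixing under every policy. We assume only that the effect of the starting state can be halved by $H$ steps of suitable control. The two standard non-stationarity measures, which both give square-root rates in episodic problems, then give different rates. For the path length $\bar P_T$ of the comparator's occupancy measures, the minimax regret is $\widetilde\Theta(d\sqrt{HT}+\sqrt{HT(1+\bar P_T)})$, where $d$ is the feature dimension and $T$ is the number of steps. For the path length $P_T$ of its policies, the square-root rate is impossible, even with four states and a known transition. The cost of non-stationarity becomes $\sqrt H\,T^{3/4}P_T^{1/4}$, up to logarithms and a factor of the number of states. One algorithm attains both rates with high probability, without knowing either measure. Specialized to episodes, it recovers the optimal rate of Li, Zhao and Zhou.

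## 1 Introduction

In an adversarial Markov decision process (MDP), the rewards may change arbitrarily over time (Even-Dar et al., 2009). No fixed policy need be good, so it is natural to compete with a sequence of policies, called the *comparator*. Li et al. (2024b) determined this *dynamic regret* for episodic linear mixture MDPs with an unknown transition. Over $K$ episodes of length $H\le d$, it is $\widetilde\Theta(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)})$, where $\bar P_K$ measures the movement of the comparator's occupancy measures. A square-root bound in the movement of its policies follows.

Many systems that motivate this problem, such as queues and inventories, are never reset. On a single trajectory, the dynamic regret is

$$
\operatorname{D-Reg}_T(\pi^c_{1:T})=\mathbb E\Big[\sum_{t=1}^T r_t(s_t^c,a_t^c)\Big]-\sum_{t=1}^T r_t(s_t,a_t), \tag{1}
$$

where $(s_t,a_t)$ is the learner's trajectory and $(s^c_t,a^c_t)$ is generated by playing $\pi^c_t$ at step $t$. The closest result for (1) is due to Zhao et al. (2022). It requires a known transition under which *every* policy mixes quickly. This excludes any MDP with two states in which the learner can choose to stay.

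We remove both requirements. We assume instead that the MDP is *$H$-recoverable* (Definition 2). This class contains episodic MDPs, uniformly mixing MDPs and, for some finite $H$, every aperiodic communicating MDP.

**Table 1.** Regret under adversarial full-information rewards, omitting logarithms. Here $S$ is the number of states and $D$ is the diameter. The measures $\bar P_T$ and $P_T$ are defined in (2).

| Reference | Dynamics | Transition | Regret |
|---|---|---|---|
| Li et al. (2024b) | episodic | unknown | $d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)}$ |
| Zhao et al. (2022) | all policies mix in time $\tau$ | known | $\sqrt{\tau T(1+\tau P_T)}+\tau^2P_T$ |
| Chandrasekaran and Tewari (2021) | communicating, with a self-loop | known | $D^2\sqrt{ST}$, static regret only |
| Upper and lower bound (Theorems 1, 2) | $H$-recoverable | unknown | $d\sqrt{HT}+\sqrt{HT(1+\bar P_T)}$ |
| Upper bound (Theorem 1) | $H$-recoverable | unknown | $(d+S)\sqrt{HT}+S\sqrt H\,T^{3/4}P_T^{1/4}$ |
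| Lower bound (Theorem 2) | $H$-recoverable, $S=4$ | known | $\sqrt{HT}+\sqrt H\,T^{3/4}P_T^{1/4}$ |

Table 1 summarizes the results. For occupancy measures, the episodic picture survives. The costs of estimation and non-stationarity add, both grow as square roots, and $S$ enters only through logarithms. For policies, it does not. A comparator whose policy moves a total distance of one can already force regret $T^{3/4}$, and this exponent is exact. We also locate the change of regime. On a state space of constant size, competing with comparators that mix in time $\tau$ and have $P_T\ge1$ costs

$$
\widetilde\Theta\Big(\sqrt{HT\min\{\tau P_T,\sqrt{TP_T}\}}\Big).
$$

A single algorithm attains all these bounds without knowing $\bar P_T$, $P_T$ or $\tau$.

**Organization.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the algorithm, Section 5 states the guarantees, and Section 6 lists open questions. Full proofs are in the appendices.

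**Notations.** Let $[n]=\{1,\dots,n\}$ and $\operatorname{sp}(v)=\max v-\min v$. The point mass at $s$ is $\mathbf e_s$. For policies, $\|\pi-\pi'\|_{1,\infty}=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. The notation $\widetilde O$ hides polylogarithmic factors in all problem sizes and in $1/\delta$, where $\delta$ is the failure probability.

## 2 Related Work

**Episodic Adversarial MDPs.** Dynamic regret was studied for tabular MDPs by Fei et al. (2020) and Zhao et al. (2022), and for linear mixture MDPs by Li et al. (2023, 2024a,b). Li and Tsuchiya (2026) and Zhang (2026) recently determined the static tabular rate with unknown transitions. These episodic results all use resets.

**MDPs without Resets.** Even-Dar et al. (2009), Dick et al. (2014) and the infinite-horizon part of Zhao et al. (2022) assume uniform mixing. Chandrasekaran and Tewari (2021) and Dai et al. (2022) treat static regret in known communicating MDPs with a self-loop. For a fixed reward, Wu et al. (2022) obtain the rate $d\sqrt{DT}$ in linear mixture MDPs. Bounds for non-stationary stochastic MDPs, such as those of Wei and Luo (2021), depend on the variation of the rewards, which may be linear in $T$ here.

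**Techniques.** We borrow several ideas.

- Reducing dynamic regret to a dictionary of time profiles follows Zhang et al. (2023). We use the Prod update (Cesa-Bianchi et al., 2007) and handle delay by interleaving (Weinberger and Ordentlich, 2002).
- Charging an unconstrained learner for its distance to feasibility follows Cutkosky and Orabona (2018). Truncating the span of optimistic values follows Fruit et al. (2018).
- Our recursion (7) is the information state of risk-sensitive control (James et al., 1994). Its use here was suggested by the shrinking dartboard algorithm (Geulen et al., 2010).
- Likelihood confidence sets are standard (e.g., Liu et al., 2022). The cosine representation of return probabilities is due to Kendall (1959).

## 3 Problem Setup

**Adversarial MDPs without Resets.** The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A$. An oblivious adversary fixes the initial state $s_1$ and rewards $r_1,\dots,r_T:\mathcal S\times\mathcal A\to[0,1]$. At step $t$, the learner sees $s_t$, chooses $a_t$, moves to $s_{t+1}\sim\mathbb P_t(\cdot|s_t,a_t)$, and then sees the whole function $r_t$.

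**Definition 1** (Linear mixture MDPs; Ayoub et al., 2020)**.** There are known features $\phi_t(s'|s,a)\in\mathbb R^d$, known labels $j_t(s,a)\in[m]$ and unknown vectors $\theta_1^*,\dots,\theta_m^*$ such that

$$
\mathbb P_t(s'|s,a)=\langle\phi_t(s'|s,a),\theta^*_{j_t(s,a)}\rangle .
$$

The MDP is *homogeneous* if $\mathbb P_t$ does not depend on $t$. Our main case is homogeneous with $m=1$. It includes every finite MDP, with $d=S^2A$. The labels let us also cover the *episodic* case. There $m=H$, step $h$ of each episode has label $h$, and the last step leads back to $s_1$.

Write $\mathbb P_{t,\theta}(\cdot|s,a)=\langle\phi_t(\cdot|s,a),\theta\rangle$. We may assume that $\theta_j^*$ lies in the span of the features with label $j$. Let $\Theta_j$ be the set of $\theta$ in this span for which all rows $\mathbb P_{t,\theta}(\cdot|s,a)$ with label $j$ are distributions. It is a compact polytope.

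**Recoverability.** Divide time into blocks $\mathcal B_k=\{t_k,\dots,t_{k+1}-1\}$, where $t_k=(k-1)H+1$. We assume $T=KH\ge3$, since discarding an incomplete block costs at most $H$. Let $(\mathcal T_tv)(s)=\max_a\sum_{s'}\mathbb P_t(s'|s,a)v(s')$.

**Definition 2.** The MDP is *$H$-recoverable* if, for every $k$ and every $v\in\mathbb R^{\mathcal S}$,

$$
\operatorname{sp}(\mathcal T_{t_k}\cdots\mathcal T_{t_{k+1}-1}v)\le\tfrac12\operatorname{sp}(v).
$$

This is the classical multistage span contraction of dynamic programming. It concerns only the best policy for each terminal payoff, so other policies may be periodic or have several recurrent classes. The learner knows $H$.

**Proposition 1.** *The following MDPs are $H$-recoverable.*

1. *Episodic MDPs with episode length $H$.*
2. *Homogeneous MDPs in which every policy contracts total variation by $e^{-1/\tau}$ per step, with $H=\lceil\tau\rceil$.*
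3. *Communicating MDPs of diameter $D$ in which some state has a deterministic self-loop action, with $H=O(D^2)$.*
4. *Communicating MDPs in which the uniform policy is aperiodic, with some finite $H$.*

**Non-stationarity Measures.** A comparator is any sequence $\pi^c_t:\mathcal S\to\Delta(\mathcal A)$, run from $s_1$. Let $\mu^c_t$ be the law of $s^c_t$, and let the occupancy measure $q^c_t$ be the law of $(s^c_t,a^c_t)$. Define

$$
P_T=\sum_{t=2}^T\|\pi^c_t-\pi^c_{t-1}\|_{1,\infty},\qquad \bar P_T=\sum_{t=2}^T\|q^c_t-q^c_{t-1}\|_1. \tag{2}
$$

In the episodic case, the measure of Li et al. (2024b) is $\bar P_K=\sum_{t>H}\|q^c_t-q^c_{t-H}\|_1$.

Let $M_t$ be the state transition matrix under $\pi^c_t$. The comparator is *$\tau$-mixing* if $\|xM_t\cdots M_{t+\tau-1}\|_1\le\frac12\|x\|_1$ for all zero-sum row vectors $x$ and all $t\le T-\tau+1$.

## 4 The Proposed Algorithm

We first explain informally why the existing methods do not carry over. We then present the four components of our algorithm.

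### 4.1 Analysis of Two Natural Methods

**Framework I: Artificial Episodes.** One can cut the trajectory into episodes of length $n$ and run an episodic algorithm. The learner and the comparator then enter each episode in different states, which costs order $T/n$ in total. Learning over $T/n$ episodes costs order $\sqrt{nT}$. Balancing the two gives only $T^{2/3}$.

**Framework II: Stationary Occupancy Measures.** One can run mirror descent over stationary occupancy measures. This uses mixing to keep both the learner and the comparator near the stationary laws of their current policies.

**Key Difficulties.** Without mixing, even a fixed policy may oscillate forever. Estimation errors also persist. For example, let two states exchange mass at rates $(\epsilon,\epsilon)$ or $(\epsilon,2\epsilon)$. These models are statistically close, but their stationary laws differ by a constant. Finally, an optimistic model need not be recoverable when the true one is.

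### 4.2 Our Method: Forecast, Track and Tilt

We forecast the comparator's occupancy measures without any feasibility constraint. In each block we track the forecast as closely as the confidence sets allow, and charge the forecaster for the shortfall. The plan starts from a state distribution that is tilted toward trajectories of low reward. The tilt is what controls the accumulated estimation error.

#### 4.2.1 Unconstrained Forecasting of Occupancy Measures

Let $\mathcal Z=\mathcal S\cup(\mathcal S\times\mathcal A)$. The forecaster outputs $x_t=(\nu_t,g_t)\in\mathbb R^{\mathcal Z}$ as a guess for $u_t=(\mu^c_t,q^c_t)$, and receives gain vectors $y_t\in\mathbb R^{\mathcal Z}$. The gains are *admissible* if $|y_t(s,a)|\le2$, $|y_t(s)|\le4H$, and $y_t(s)=0$ unless $t$ starts a block. The forecasting regret is

$$
\operatorname{F-Reg}(u)=\sum_{t=1}^T\langle y_t,u_t-x_t\rangle .
$$

An *atom* $i$ consists of a coordinate $z_i\in\mathcal Z$, a time profile $\psi_i$ and a scale $\sigma_i$. The dictionary $\mathcal D$ contains all atoms of two kinds.

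- A *wave* has profile $\psi(t)=\pm\mathbf 1\{t\in I\}\cos(\omega(t-\min I))$ and scale $4\sqrt{H|I|+2H^2}$. Here $I\subseteq[T]$ is an interval and $\omega\in[0,4]$ is a multiple of $T^{-2}$.
- A *comb* has a coordinate in $\mathcal S\times\mathcal A$. Its profile is the indicator of an arithmetic progression in $[T]$ with difference $H$ and $n$ terms, and its scale is $2\sqrt n$. Combs are needed only for the episodic bound.

Let $\alpha_{1,i}=\alpha_{2,i}=\alpha_0=1/(|\mathcal D|T)$ and $Y_{k,i}=\sum_{t\in\mathcal B_k}\psi_i(t)y_t(z_i)$. The forecasts and weights are

$$
x_t(z)=\sum_{i:z_i=z}\alpha_{k,i}\psi_i(t)\quad(t\in\mathcal B_k),\qquad \alpha_{k+2,i}=\alpha_{k,i}\Big(1+\frac{Y_{k,i}}{2\sigma_i}\Big). \tag{3}
$$

Thus the forecasts for blocks $k$ and $k+1$ are both available when block $k$ starts. Waves come in opposite pairs, so $\nu_1=0$. We also set $\nu_{T+1}=0$.

**Lemma 1.** *For any admissible gains and any comparator, $\operatorname{F-Reg}(u)\le\widetilde O(R)$ whenever $R\le T$ is one of the following.*

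- *(a) $R=\sqrt{HT(1+\bar P_T)}$.*
- *(b) $R=S\sqrt{HT}+S\sqrt H\,T^{3/4}P_T^{1/4}$, if the MDP is homogeneous.*
- *(c) $R=\sqrt{HT(1+\tau P_T)}+\tau$, if the MDP is homogeneous and the comparator is $\tau$-mixing.*
- *(d) $R=\sqrt{HK(H+\bar P_K)}$, if the MDP is episodic.*

**Remark 1.** Part (b) cannot be deduced from (a), because a periodic policy has $P_T=0$ and $\bar P_T=\Theta(T)$. It holds because the visit probabilities of any Markov chain are mixtures of waves.

#### 4.2.2 Forecast to Policy Conversion

At the start of block $k$, the algorithm has a state distribution $\mu_{t_k}$ and compact convex confidence sets $\mathcal C_j\subseteq\Theta_j$. A *plan* consists of policies $\pi_t$ and kernels

$$
\widehat{\mathbb P}_t(\cdot|s,a)=\mathbb P_{t,\hat\theta_t(s,a)}(\cdot|s,a),\qquad \hat\theta_t(s,a)\in\mathcal C_{j_t(s,a)},\quad t\in\mathcal B_k .
$$

Started from $\mu_{t_k}$, a plan produces occupancy measures $(\hat q_t)_{t\in\mathcal B_k}$ and a final state law $\hat p_k$. The set $\mathcal Q_k$ of these outcomes is compact and convex. Indeed, in the variables $\hat q_t(s,a)$ and $\hat q_t(s,a)\hat\theta_t(s,a)$, it is described by linear flow constraints and the convex cones over the sets $\mathcal C_j$. We solve

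$$
\min_{(\hat q,\hat p_k)\in\mathcal Q_k}\ \ \max_{\|\rho_t\|_\infty\le1,\ \|v_k\|_\infty\le2H}\ \ \sum_{t\in\mathcal B_k}\langle\rho_t,g_t-\hat q_t\rangle+\langle v_k,\nu_{t_{k+1}}-\hat p_k\rangle . \tag{4}
$$

A saddle point exists by the minimax theorem. From now on $\hat q,\hat p_k,\rho,v_k$ denote one, and $\pi_t,\widehat{\mathbb P}_t$ denote a corresponding plan. Ties are broken deterministically.

Let $V_k(s)$ be the best value of a plan started at $s$, for rewards $\rho_t$ and terminal payoff $v_k$. It is computed by backward induction, maximizing over both $a$ and $\hat\theta_t(s,a)$. Define

$$
w_k(s)=\min\{V_k(s)-\min V_k,\ 4H\}-2H. \tag{5}
$$

With $v_0=0$, the forecaster receives the admissible gains

$$
y_t(s,a)=r_t(s,a)-\rho_t(s,a),\qquad y_{t_k}(s)=w_k(s)-v_{k-1}(s). \tag{6}
$$

Let $\Delta=2H\sum_{k<K}\|\mu_{t_{k+1}}-\hat p_k\|_1$ be the total mismatch between consecutive plans.

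**Lemma 2.** *Suppose the MDP is $H$-recoverable and $\theta_j^*\in\mathcal C_j$ at all times. Then every comparator satisfies*

$$
\sum_{t=1}^T\langle r_t,q^c_t-\hat q_t\rangle\le\operatorname{F-Reg}(u)+\Delta+2H .
$$

**Remark 2.** There is no fixed charge per block. Because of the truncation in (5), only the true MDP has to be recoverable.

#### 4.2.3 Tilted State Distribution

For a distribution $p$ on $\mathcal S$, write $p^\circ=(1-1/T)p+1/(ST)$. After a block, we update $\mu_t$ along its steps by

$$
\mu_{t+1}(s')=\frac1{Z_t}\sum_{s,a}\mu_t(s)\,\pi_t(a|s)\,e^{-\lambda r_t(s,a)}\,\widehat{\mathbb P}^\circ_t(s'|s,a), \tag{7}
$$

where $Z_t$ normalizes the result and $\lambda>0$ is a parameter.

Occasionally a test, given below, *refreshes* a confidence set. The remaining steps of that block are then *idle*: the learner acts arbitrarily and discards the observed transitions. All other steps are *active*. The next block starts a new *epoch*, with $\mu$ equal to the point mass at the learner's actual state. Let $E$ be the number of epochs, and put

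$$
\ell_t^*=\log\mathbb P_t(s_{t+1}|s_t,a_t),\qquad \hat\ell_t=\log\widehat{\mathbb P}^\circ_t(s_{t+1}|s_t,a_t),\qquad \Lambda=\sum_{t\text{ active}}(\ell^*_t-\hat\ell_t).
$$

**Lemma 3.** *With probability at least $1-\delta/3$,*

$$
\sum_{t=1}^T\big(\langle r_t,\hat q_t\rangle-r_t(s_t,a_t)\big)+\Delta\le\frac{\Lambda+E\log(3T^2/\delta)}{\lambda}+7\lambda HT+11HE .
$$

**Remark 3.** The lemma does not claim that $\mu_t$ is close to the law of $s_t$. It compares planned and collected rewards through one likelihood ratio per epoch, so it needs no bound on how long an error persists.

#### 4.2.4 Likelihood-based Confidence Sets

Let $\ell_t(\theta)=\log\mathbb P^\circ_{t,\theta}(s_{t+1}|s_t,a_t)$, which is concave in $\theta$. Set

$$
L=\log(ST),\qquad \iota=\log(3mT^2/\delta),\qquad \beta=4+2\iota+2d\log(3ST^2),
$$

$$
\zeta=30L\beta,\qquad N=1+900\big(1+d\log(4dT)\big),\qquad \lambda=\sqrt{mN\zeta/(HT)} .
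$$

The label of step $t$ is $j_t(s_t,a_t)$. After an active step with label $j$, let $I$ be the set of active steps with this label since its last refresh. We refresh $\mathcal C_j$ if the plans have predicted these transitions poorly, meaning that

$$
\max_{\theta\in\Theta_j}\sum_{t\in I}\ell_t(\theta)-\sum_{t\in I}\hat\ell_t>\zeta. \tag{8}
$$

With $I'$ the set of all active steps with label $j$ so far, the new set is

$$
\mathcal C_j=\Big\{\theta\in\Theta_j:\ \sum_{t\in I'}\ell_t(\theta)\ge\max_{\theta'\in\Theta_j}\sum_{t\in I'}\ell_t(\theta')-\beta\Big\}. \tag{9}
$$

**Lemma 4.** *With probability at least $1-2\delta/3$, we have $\theta_j^*\in\mathcal C_j$ for all $j$ at all times, $E\le mN$, and $\Lambda\le2mN\zeta$.*

> **Algorithm 1** (Forecast, Track and Tilt)
>
> Set $\mathcal C_j=\Theta_j$ for all $j$, and $\mu_1=\mathbf e_{s_1}$. For $k=1,\dots,K$:
>
> 1. Form the forecasts (3), solve (4), and compute $w_k$ by (5).
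> 2. For $t\in\mathcal B_k$, play $a_t\sim\pi_t(\cdot|s_t)$ and test (8). If it holds, refresh by (9) and idle until the block ends.
> 3. Update the weights (3) with the gains (6) of the whole block.
> 4. If a refresh occurred, set $\mu_{t_{k+1}}=\mathbf e_{s_{t_{k+1}}}$. Otherwise compute $\mu_{t_{k+1}}$ by (7).

**Implementation Details.** The dictionary has $O(SAT^4)$ atoms. Problems (4), (8) and (9), and each step of the backward induction, are convex programs of polynomial size. Taking convex optimization as a primitive, as occupancy-measure methods usually do, the running time is polynomial in $S,A,d,m$ and $T$.

## 5 Theoretical Guarantees

### 5.1 Dynamic Regret Upper Bounds and Lower Bounds

**Theorem 1.** *Run Algorithm 1 in an $H$-recoverable linear mixture MDP. With probability at least $1-\delta$, the following bounds hold for all comparators simultaneously.*

*(a) In general,*
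$$
\operatorname{D-Reg}_T\le\widetilde O\Big(d\sqrt{mHT}+\sqrt{HT(1+\bar P_T)}\Big).
$$

*(b) If the MDP is homogeneous,*
$$
\operatorname{D-Reg}_T\le\widetilde O\Big(d\sqrt{mHT}+S\sqrt{HT}+S\sqrt H\,T^{3/4}P_T^{1/4}\Big).
$$

*(c) If the MDP is homogeneous and the comparator is $\tau$-mixing,*
$$
\operatorname{D-Reg}_T\le\widetilde O\Big(d\sqrt{mHT}+\sqrt{HT(1+\tau P_T)}+\tau\Big).
$$

*(d) If the MDP is episodic,*
$$
\operatorname{D-Reg}_T\le\widetilde O\Big(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)}\Big).
$$

**Remark 4.** For oblivious rewards and a fixed initial state, part (d) gives the bound of Li et al. (2024b) without their condition $d\ge H$. In a uniformly mixing MDP we may take $H=\tau$, and part (c) extends the bound of Zhao et al. (2022) to unknown transitions. Setting $P_T=0$ in (b) bounds the static regret.

**Theorem 2.** *Let $H\ge7$ and $T\ge600H$. For every algorithm, each lower bound below holds for the expected regret on some homogeneous $H$-recoverable MDP with $m=1$, some oblivious rewards and some comparator of the stated kind.*

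*(i) For $d\ge2$ and $T\ge d^2H$, the regret is $\Omega(d\sqrt{HT})$ against an $H$-mixing comparator with $P_T=0$ and $\bar P_T\le2$.*

*(ii) For $\Gamma\ge10$, the regret is $\Omega(\min\{T,\sqrt{HT\Gamma}\})$ against a comparator with $\bar P_T\le\Gamma$.*

*(iii) For $\Gamma\ge0$ and an integer $\tau\ge4H$, the regret is*
$$
\Omega\Big(\min\Big\{T,\ \sqrt{HT\big(1+\min\{\tau\Gamma,\sqrt{T\Gamma}\}\big)}\Big\}\Big)
$$
*against a $\tau$-mixing comparator with $P_T\le\Gamma$.*

*In (ii) and (iii), the MDP has four states and two actions and is known to the learner.*

**Remark 5.** For $m=1$, parts (i) and (ii) show that Theorem 1(a) is optimal in $d,H,T$ and $\bar P_T$, up to logarithms. For $\tau\ge\sqrt{T/\Gamma}$, part (iii) gives the rate $\sqrt H\,T^{3/4}\Gamma^{1/4}$ until it reaches $T$. For constant $S,A$ and $\Gamma\ge1$, Theorem 1(b) and (c) together match (iii) for every $\tau\ge4H$.

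In Theorem 1(b), the diameter cannot replace $H$, and some power of $S$ is necessary.

**Proposition 2.** *The following hold for known transitions and comparators with $P_T=0$.*

1. *If $10$ divides $T$, some two-state MDP of diameter one forces expected regret $T/100$.*
2. *If $S$ divides $T$, some $1$-recoverable MDP with $S$ states forces expected regret $\sqrt{ST/8}$.*

### 5.2 Proof Overview

Lemma 2 gives the decomposition

$$
\operatorname{D-Reg}_T\le\underbrace{\operatorname{F-Reg}(u)}_{\text{forecasting regret}}+\underbrace{\sum_t\big(\langle r_t,\hat q_t\rangle-r_t(s_t,a_t)\big)+\Delta}_{\text{execution error}}+2H. \tag{10}
$$

- *Forecasting regret.* It suffices to write $u$ as a cheap combination of atoms. For (a), we use its level sets. For (b), we split time into $O(1+\sqrt{TP_T})$ intervals. On each, the comparator departs from a fixed policy at most once in expectation.
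- *Execution error.* Each refresh shrinks a volume in parameter space by a constant factor, so there are $\widetilde O(md)$ refreshes. Each costs $\widetilde O(d)$ in log-likelihood. Lemma 3 turns this into an error of $\widetilde O(d\sqrt{mHT})$.
- *Lower bound.* A comparator can move between two states within $T/n$ steps by changing an action probability by only $O(n/T)$. It therefore makes $n$ moves with $P_T=O(n^2/T)$, and $n$ moves force regret $\Omega(\sqrt{HTn})$.

## 6 Conclusion and Future Work

Optimal dynamic regret in the occupancy path length needs neither resets nor mixing. The square-root rate in the policy path length does need them, and it becomes $T^{3/4}P_T^{1/4}$ in their absence.

We have not determined the optimal power of $S$ in Theorem 1(b). Our algorithm also needs to know $H$, and its running time is a large polynomial. Another open question is whether measuring policy changes multiplicatively restores the square-root rate.

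## References

- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- G. Chandrasekaran, A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
- T. Dick, A. György, C. Szepesvári. Online learning in Markov decision processes with changing cost sequences. ICML, 2014.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
- Y. Fei, Z. Yang, Z. Wang, Q. Xie. Dynamic regret of policy optimization in non-stationary environments. NeurIPS, 2020.
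- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
- M. James, J. Baras, R. Elliott. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. IEEE Transactions on Automatic Control, 1994.
- D. G. Kendall. Unitary dilations of Markov transition operators, and the corresponding integral representations for transition-probability matrices. In *Probability and Statistics: The Harald Cramér Volume*, 1959.
- L.-F. Li, P. Zhao, Z.-H. Zhou. Dynamic regret of adversarial linear mixture MDPs. NeurIPS, 2023.
- L.-F. Li, P. Zhao, Z.-H. Zhou. Dynamic regret of adversarial MDPs with unknown transition and linear function approximation. AAAI, 2024a.
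- L.-F. Li, P. Zhao, Z.-H. Zhou. Near-optimal dynamic regret for adversarial linear mixture MDPs. NeurIPS, 2024b. arXiv:2411.03107.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
- Y. Wu, D. Zhou, Q. Gu. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2022.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
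- Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. NeurIPS, 2023.
- P. Zhao, L.-F. Li, Z.-H. Zhou. Dynamic regret of online Markov decision processes. ICML, 2022.

## Appendix A: Proof of Proposition 1

In case 1, the reset makes the value constant. In case 2, $\mathcal Tv=Mv$ for the transition matrix $M$ of the greedy policy, so $\operatorname{sp}(\mathcal Tv)\le e^{-1/\tau}\operatorname{sp}(v)$.

For the other cases, suppose that from every state, every target can be occupied after exactly $n$ steps with probability at least $\epsilon$. Aiming at a maximizer of $v$ gives $\operatorname{sp}(\mathcal T^nv)\le(1-\epsilon)\operatorname{sp}(v)$. Hence $H=n\lceil1/\epsilon\rceil$ suffices. In case 4, the uniform policy provides such $n$ and $\epsilon$.

In case 3 we argue as Chandrasekaran and Tewari (2021) do. Let $D'=\lceil2D\rceil$. By Markov's inequality, any state can be reached within $D'$ steps with probability at least $1/2$. So from the self-loop state, for some $0\le i\le D'$, the target is hit at time exactly $i$ with probability at least $1/(2D'+2)$. Go to the self-loop state, wait until time $2D'-i$, and then head for the target. This gives $n=2D'$ and $\epsilon=1/(4D'+4)$. ∎

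## Appendix B: Proof of Lemma 1

### B.1 Regret against a Combination of Atoms

An interval $I$ meets at most $|I|/H+2$ blocks, and a wave has $|Y_{k,i}|\le4H$. A comb with $n$ terms meets $n$ blocks and has $|Y_{k,i}|\le2$. Hence $\sum_kY_{k,i}^2\le\sigma_i^2$ for every atom.

Fix an atom and restrict all sums to one parity of $k$. Let $Y=\sum_kY_k$, and let $\alpha_{\rm end}$ be the final weight. By (3) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\sum_k\alpha_kY_k=2\sigma(\alpha_{\rm end}-\alpha_0),\qquad \alpha_{\rm end}\ge\alpha_0e^{Y/(2\sigma)-1/4}.
$$

For $b\ge0$ and real $x$, maximizing over $x$ shows that $bx-\alpha_0e^{x-1/4}\le b\log(1+b/\alpha_0)$. Therefore

$$
bY-\sum_k\alpha_kY_k\le2\sigma\alpha_0+2\sigma b\log(1+b/\alpha_0).
$$

Sum over both parities and all atoms, and use $\sigma_i\le7T$. If $u_t(z)=\sum_{i:z_i=z}b_i\psi_i(t)$ with all $b_i\ge0$, then

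$$
\operatorname{F-Reg}(u)\le28+4\sum_ib_i\sigma_i\log(1+b_i/\alpha_0). \tag{11}
$$

Now let $u$ be a nonnegative combination of waves with arbitrary frequencies in $[0,4]$. Call $W=\sum_ib_i$ its *weight* and $U=\sum_ib_i|I_i|$ its *length*. Rounding a frequency to the grid changes the profile by at most $1/T$ per step. Since $\sum_t|y_t(z)|\le4T$, rounding changes the regret by at most $4W$. By (11) and the Cauchy–Schwarz inequality, for $W$ polynomial in $S$ and $T$,

$$
\operatorname{F-Reg}(u)\le\widetilde O\big(1+\sqrt{HWU}+HW\big). \tag{12}
$$

In parts (a)–(c) below, $HW=O(R^2/T)$. This is $O(R)$ because $R\le T$.

### B.2 Decompositions of the Comparator

**Part (a).** Write a nonnegative sequence as $f(t)=\int_0^\infty\mathbf 1\{f(t)>x\}\,dx$, and split each level set into maximal intervals. This expresses $f$ through waves of frequency zero. The weight is $f(1)+\sum_{t\ge2}(f(t)-f(t-1))_+$ and the length is $\sum_tf(t)$. Applying this to all coordinates of $u$ gives $W\le2(1+\bar P_T)$ and $U=2T$. Now use (12).

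**Part (b).** For an interval $J$, let $P_J$ be the policy path length inside $J$. Partition $[T]$ greedily into $n$ maximal intervals with $|J|P_J\le1$. For each interval $J$ except the last, let $J^+$ be $J$ together with the next step. Maximality gives $2|J|P_{J^+}>1$. The quantities $P_{J^+}$ count disjoint increments, so

$$
n-1\le\sum_J\sqrt{2|J|P_{J^+}}\le\sqrt{2TP_T}.
$$

Fix one interval $J$ with first step $t_0$, and let $M=M_{t_0}$. Put $e_{t_0}=\mu^c_{t_0}$ and $e_{t+1}=\mu^c_t(M_t-M)$. Then $\mu^c_{t+1}=\mu^c_tM+e_{t+1}$, so for $t\in J$,

$$
\mu^c_t=\sum_{t'=t_0}^te_{t'}M^{t-t'},\qquad\sum_{t'\in J}\|e_{t'}\|_1\le1+|J|P_J\le2 .
$$

By Lemma 5, each function $t\mapsto\mathbf 1\{t\in J,\,t\ge t'\}M^{t-t'}(x,s)$ is a combination of waves supported in $J$, with weight at most one. Waves have both signs, so for each $s$ the restriction of $\mu^c_t(s)$ to $J$ has weight at most two. Next,

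$$
q^c_t(s,a)=\mu^c_t(s)\pi^c_{t_0}(a|s)+\mu^c_t(s)\big(\pi^c_t-\pi^c_{t_0}\big)(a|s).
$$

The first term has total weight at most $2S$ over all $(s,a)$. The absolute values of the second term sum to at most $|J|P_J\le1$, and we represent it by waves of length one. Thus $J$ contributes weight at most $4S+1\le5S$. Altogether $W\le5Sn$ and $U\le5ST$, and (12) gives the claim.

**Part (c).** The zero-sum vectors $d_t=\mu^c_t-\mu^c_{t-1}$ satisfy $d_{t+1}=d_tM_t+\mu^c_{t-1}(M_t-M_{t-1})$. By $\tau$-mixing,

$$
\|d_t\|_1\le2\cdot2^{-\lfloor(t-2)/\tau\rfloor}+\sum_{t'=2}^{t-1}2^{-\lfloor(t-1-t')/\tau\rfloor}\|\pi^c_{t'}-\pi^c_{t'-1}\|_{1,\infty}.
$$

For $t_0=2+\tau\lceil\log_2T\rceil$, this gives $\sum_{t\ge t_0}\|d_t\|_1\le2+2\tau P_T$. Also $\|q^c_t-q^c_{t-1}\|_1\le\|d_t\|_1+\|\pi^c_t-\pi^c_{t-1}\|_{1,\infty}$. Setting $u_t=0$ for $t<t_0$ changes the regret by at most $6t_0+4H$. For the remaining sequence, the decomposition of part (a) has $W=O(1+\tau P_T)$ and $U\le2T$. Apply (12).

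**Part (d).** State coordinates have zero gain except at block starts, where $\mu^c_t=\mathbf e_{s_1}$. We may therefore replace them by one constant wave, of scale $O(\sqrt{HT})$. Decompose the state-action coordinates into level sets along each residue class modulo $H$. This gives combs with $\sum_ib_i\le H+\bar P_K$ and $\sum_ib_in_i=T$, where $n_i$ is the number of terms. Hence $\sum_ib_i\sigma_i\le2\sqrt{T(H+\bar P_K)}$, and (11) applies. ∎

## Appendix C: Proof of Lemma 2

Fix a block $k$. Let $V^*$ be the optimal value of the true MDP over this block, for rewards $\rho_t$ and terminal payoff $v_k$. The true kernels are allowed in a plan, so $V^*\le V_k$. The rewards change the value by at most $H$ at each state, so recoverability gives

$$
\operatorname{sp}(V^*)\le2H+\tfrac12\operatorname{sp}(v_k)\le4H .
$$

Hence $V^*\le\min V^*+4H\le\min V_k+4H$. The function $\bar V=\min\{V_k,\min V_k+4H\}$ therefore satisfies $V^*\le\bar V\le V_k$. It differs from $w_k$ by a constant.

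In the next three displays, sums run over $t\in\mathcal B_k$. Evaluating the saddle value of (4) from both sides gives

$$
\sum_t\|g_t-\hat q_t\|_1+2H\|\nu_{t_{k+1}}-\hat p_k\|_1=\sum_t\langle\rho_t,g_t\rangle+\langle v_k,\nu_{t_{k+1}}\rangle-\langle V_k,\mu_{t_k}\rangle .
$$

The comparator moves in the true MDP, so

$$
\sum_t\langle\rho_t,q^c_t\rangle+\langle v_k,\mu^c_{t_{k+1}}\rangle\le\langle V^*,\mu^c_{t_k}\rangle\le\langle\bar V,\mu^c_{t_k}\rangle\le\langle V_k,\mu_{t_k}\rangle+\langle w_k,\mu^c_{t_k}-\mu_{t_k}\rangle .
$$

Combine these two relations with $\langle r_t,g_t-\hat q_t\rangle\le\|g_t-\hat q_t\|_1$ and $\|w_k\|_\infty\le2H$. We obtain

$$
\begin{aligned}
\sum_t\langle r_t,q^c_t-\hat q_t\rangle\le{}&\sum_t\langle r_t-\rho_t,q^c_t-g_t\rangle+\langle w_k,\mu^c_{t_k}-\nu_{t_k}\rangle-\langle v_k,\mu^c_{t_{k+1}}-\nu_{t_{k+1}}\rangle\\
&+2H\|\nu_{t_k}-\mu_{t_k}\|_1-2H\|\nu_{t_{k+1}}-\hat p_k\|_1 .
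\end{aligned}
$$

Now sum over $k$. By (6), the first line on the right sums to $\operatorname{F-Reg}(u)-\langle v_K,\mu^c_{T+1}\rangle\le\operatorname{F-Reg}(u)+2H$. In the second line, the two end terms cancel because $\nu_1=\nu_{T+1}=0$. The other terms sum to at most $\Delta$ by the triangle inequality. ∎

## Appendix D: Proof of Lemma 3

**Drift within a block.** Reweighting a distribution by factors in $[e^{-\lambda},1]$ and normalizing moves it by at most $2\lambda$ in $\ell_1$. The map $p\mapsto p^\circ$ moves it by at most $2/T$. Markov kernels do not increase $\ell_1$ distances. Let $\epsilon=2\lambda+2/T$, and let $\mu_t\pi_t$ denote the law $\mu_t(s)\pi_t(a|s)$. Induction along the block gives

$$
\|\mu_t\pi_t-\hat q_t\|_1\le H\epsilon. \tag{13}
$$

It also gives $\|\mu_{t_{k+1}}-\hat p_k\|_1\le H\epsilon$ if block $k$ has no refresh. Hence $\Delta\le2HT\epsilon+4HE$. In a block with a refresh, we use (7) to define $\mu_t$ and $Z_t$ for the analysis.

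**Change of measure.** Fix $t'\le t''$. On the event that an epoch starts at $t'$ and $t''$ is an active step of it, set

$$
X=\prod_{t=t'}^{t''}\frac{e^{-\lambda r_t(s_t,a_t)}\,\widehat{\mathbb P}^\circ_t(s_{t+1}|s_t,a_t)}{Z_t\,\mathbb P_t(s_{t+1}|s_t,a_t)} .
$$

Otherwise set $X=0$.

Within an epoch, the computations (3)–(7) do not use the trajectory, and the rewards are fixed in advance. Condition on the history up to $s_{t'}$. Then $\pi_t$, $\widehat{\mathbb P}_t$ and $Z_t$ agree, until the epoch ends, with the deterministic sequences obtained by never refreshing. Summing over paths, the true transition probabilities cancel, and

$$
\mathbb E[X\mid\text{history}]\le\sum_{\text{paths from }s_{t'}}\ \prod_{t=t'}^{t''}\frac{\pi_t(a_t|s_t)\,e^{-\lambda r_t(s_t,a_t)}\,\widehat{\mathbb P}^\circ_t(s_{t+1}|s_t,a_t)}{Z_t}=1 .
$$

The equality is the recursion (7) started from $\mathbf e_{s_{t'}}$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ we have $X\le3T^2/\delta$ for all pairs $(t',t'')$.

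Hoeffding's lemma gives $-\log Z_t\ge\lambda\langle r_t,\mu_t\pi_t\rangle-\lambda^2/8$. Apply the bound on $X$ to the active steps of each epoch, take logarithms and sum:

$$
\sum_{t\text{ active}}\big(\langle r_t,\mu_t\pi_t\rangle-r_t(s_t,a_t)\big)\le\frac{\Lambda+E\log(3T^2/\delta)}\lambda+\frac{\lambda T}8 .
$$

By (13), replacing $\mu_t\pi_t$ with $\hat q_t$ costs at most $HT\epsilon$. Idle steps cost at most $HE$. Together with $\Delta$, the extra terms total at most $3HT\epsilon+5HE\le6\lambda HT+11HE$. ∎

## Appendix E: Proof of Lemma 4

Fix a label $j$ and write $\theta^*=\theta_j^*$. On the span of the features with this label, define the norm

$$
\|x\|=\max_{(t,s,a):\,j_t(s,a)=j}\ \sum_{s'}|\langle\phi_t(s'|s,a),x\rangle| .
$$

The set $\Theta_j$ lies in its unit ball. For a step with label $j$, let $p_t=\mathbb P_t(\cdot|s_t,a_t)$ and

$$
f_t(x)=D_{p_t}\big(\langle\phi_t(\cdot|s_t,a_t),x\rangle\big)\le\|x\|,
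$$

where $D_p$ is defined in Lemma 6. Below, $I$ ranges over the sets of active steps with label $j$ in an interval of $[T]$. For a fixed interval, whether $t\in I$ is determined before $s_{t+1}$ is drawn. Since $p^\circ\ge(1-1/T)p$,

$$
\sum_{t\in I}\big(\ell^*_t-\ell_t(\theta^*)\big)\le2. \tag{14}
$$

**Two concentration bounds.** Take a $1/(ST^2)$-net of $\Theta_j$ with at most $(3ST^2)^d$ points. For a net point $\theta'$, let $D_t=D_{p_t}(\mathbb P^\circ_{t,\theta'}(\cdot|s_t,a_t)-p_t)$. By Lemma 6(ii), the variable $\exp(\frac12(\ell_t(\theta')-\ell^*_t)+\frac18D_t)$ has conditional mean at most one. Apply Markov's inequality to products of these variables, with a union bound over labels, intervals and net points. With probability at least $1-\delta/3$,

$$
\sum_{t\in I}\big(\ell_t(\theta')-\ell^*_t\big)+\frac14\sum_{t\in I}D_t\le\beta-4 .
$$

If $\theta'$ is the net point nearest to $\theta$, then $|\ell_t(\theta)-\ell_t(\theta')|\le1/T$. Lemma 6(i) also gives $f_t(\theta-\theta^*)\le2D_t+6/T$. Hence, for all $\theta\in\Theta_j$ and all $I$,

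$$
\sum_{t\in I}\big(\ell_t(\theta)-\ell^*_t\big)+\frac18\sum_{t\in I}f_t(\theta-\theta^*)\le\beta-2. \tag{15}
$$

Next, write $\hat\theta_t=\hat\theta_t(s_t,a_t)$. By Lemma 6(i) and (iii), the conditional mean of $\exp((\ell^*_t-\hat\ell_t)/L)$ is at most $\exp(24f_t(\hat\theta_t-\theta^*)+48/T)$. We have $48+\iota\le4\beta$. So the same argument shows that, with probability at least $1-\delta/3$, for all labels and all $I$,

$$
\sum_{t\in I}(\ell^*_t-\hat\ell_t)\le24L\sum_{t\in I}f_t(\hat\theta_t-\theta^*)+4L\beta. \tag{16}
$$

We assume (15) and (16) from now on.

**Confidence sets.** By (14) and (15), the log-likelihood of $\theta^*$ is within $\beta$ of the maximum, so $\theta^*\in\mathcal C_j$. Moreover, every $\theta$ in the set (9) has $\sum_{I'}(\ell_t(\theta)-\ell^*_t)\ge-\beta-2$. Then (15) gives

$$
\sum_{t\in I'}f_t(\theta-\theta^*)\le16\beta. \tag{17}
$$

**Number of refreshes.** The refreshes of label $j$ divide its active steps into *periods*. The set $\mathcal C_j$ is constant during a period. If a period $I$ ends in a refresh, then (8), (15) and (16) give

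$$
30L\beta<\beta+4L\beta+24L\sum_{t\in I}f_t(\hat\theta_t-\theta^*).
$$

Hence $\sum_{t\in I}f_t(\hat\theta_t-\theta^*)>\beta$.

By John's theorem, there is a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$. Define

$$
G_t(x)=\frac{|x|^2}8+\frac1{34\beta}\sum_{t'\le t}f_{t'}(x),\qquad\Phi_t=\log\int e^{-G_t(x)}dx,
$$

where the sum is over active steps with label $j$. The sequence $\Phi_t$ is nonincreasing. Since $G_T(x)\le1+2dT^2|x|^2$, comparing Gaussian integrals gives $\Phi_0-\Phi_T\le1+d\log(4dT)$.

In a period that ends in a refresh, take the shortest initial part on which $\sum f_t(\hat\theta_t-\theta^*)>\beta$. To control the intermediate terms, let $x_t$ maximize $f_t$ over $\mathcal C_j-\theta^*$, and shorten this part further to the first time at which $\sum f_t(x_t)>\beta$. Consider any step $t$ of the resulting part. Earlier periods contribute at most $16\beta$ to $\sum_{t'<t}f_{t'}(x_t)$, by (17). The current period contributes at most $\beta$, by minimality. Since $|x_t|\le2$, we get $G_{t-1}(x_t)\le1$. Lemma 7 now yields

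$$
\Phi_{t-1}-\Phi_t\ge\frac{f_t(x_t)}{26\cdot34\beta}.
$$

So each such period lowers $\Phi$ by more than $1/900$. Each label therefore has at most $N$ periods, and $E\le mN$.

**Log-likelihood ratio.** Before the last step of a period, the test (8) has not fired. By (14), those steps contribute at most $\zeta+2$ to $\Lambda$. The last step contributes at most $L$. Since $\zeta+2+L\le2\zeta$, we obtain $\Lambda\le2mN\zeta$. ∎

## Appendix F: Proof of Theorem 1

The events of Lemmas 3 and 4 do not depend on the comparator, and they hold together with probability at least $1-\delta$. On these events, (10) and the choice of $\lambda$ give

$$
\operatorname{D-Reg}_T\le\operatorname{F-Reg}(u)+10\sqrt{mN\zeta HT}+13HmN .
$$

The regret never exceeds $T$. We may therefore assume that $HmN\le T$ and $R\le T$, since otherwise the claim is trivial. Then $HmN\le\sqrt{mNHT}$, and Lemma 1 bounds the first term by $\widetilde O(R)$. Finally, $N\zeta=\widetilde O(d^2)$. In the episodic case, $d\sqrt{mHT}=d\sqrt{H^3K}$. ∎

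## Appendix G: Proof of Theorem 2

### G.1 Part (i)

We adapt the two-state construction of Wu et al. (2022). Let $\mathcal S=\{0,1\}$, $\mathcal A=\{\pm1\}^{d-1}$ and $r_t(s,a)=s$. Put $p=1/H$ and $\epsilon=\sqrt{H/(128T)}$. For a uniformly random $\xi\in\mathcal A$, let

$$
\mathbb P(1|s,a)=(1-p)s+p\big(\tfrac12+\epsilon\langle a,\xi\rangle\big).
$$

This kernel is linear in $(1,\epsilon\xi)\in\mathbb R^d$. It satisfies $\operatorname{sp}(\mathcal Tv)=(1-p)\operatorname{sp}(v)$, so it is $H$-recoverable. The comparator always plays $\xi$. It is $H$-mixing, and $\mu^c_t(1)$ is monotone, so $\bar P_T\le2$.

Let $n_t$ be the expected number of coordinates in which $a_t$ differs from $\xi$. Solving the linear recursion for $\mathbb Es_t$ shows that the expected regret is

$$
2\epsilon\sum_tn_t\big(1-(1-p)^{T-t}\big)\ge\epsilon\sum_{t\le T-H}n_t .
$$

The probability of changing state lies in $[p/4,3p/4]$, and flipping one coordinate of $\xi$ changes it by $2p\epsilon$. The KL divergence between the two trajectory laws is thus at most $64Tp\epsilon^2=1/2$. By Pinsker's inequality, each coordinate of $a_t$ is wrong with probability at least $1/4$. The regret is at least $\epsilon(d-1)(T-H)/4=\Omega(d\sqrt{HT})$.

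### G.2 Parts (ii) and (iii)

Fix integers $1\le n\le T/(600H)$ and $\tau\ge4H$. We show that the expected regret is at least $\sqrt{HTn}/108$ against a $\tau$-mixing comparator with

$$
\bar P_T\le10n,\qquad P_T\le32(n-1)\max\{1/\tau,\ n/T\}. \tag{18}
$$

Part (ii) follows by taking $n=\lfloor\Gamma/10\rfloor$. Part (iii) follows by taking $n=1+\lfloor\min\{\tau\Gamma,\sqrt{T\Gamma}\}/32\rfloor$. In both cases we cap $n$ at $\lfloor T/(600H)\rfloor$.

**The MDP.** Let $h=\lfloor(H-3)/4\rfloor$, so that $H/10\le h\le H/4$. There are two *homes* $b\in\{\pm1\}$ and two *roads* $\perp_b$. At home $b$, the action *stay* keeps the state and the action *leave* moves to $\perp_{-b}$. From $\perp_b$, either action leads to $b$ with probability $1/h$ and otherwise keeps the state.

Either home can be reached from anywhere in expected time at most $2h+1$. It can thus be reached within $H-1$ steps with probability at least $1/2$. By waiting there, and leaving at the last step if necessary, we can occupy any prescribed state after exactly $H$ steps with probability at least $1/2$. So the MDP is $H$-recoverable.

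**The rewards.** Let $Q$ be the largest odd integer not exceeding $T/(nh)$, and let $\ell=Qh$. Then $Q\ge48^2$ and $n\ell\ge T/2$. Divide the first $n\ell$ steps into $n$ *segments*, each made of $Q$ *chunks* of $h$ steps. Give the chunks independent uniform signs, and let $\xi_t$ be the sign at step $t$. The reward is $\frac34+\frac14\xi_tb$ at home $b$ and zero on roads. All rewards after step $n\ell$ are zero.

**The learner.** Let $b_t=b$ when $s_t\in\{b,\perp_b\}$. For $t\le n\ell$,

$$
r_t(s_t,a_t)\le\tfrac34+\tfrac14\xi_tb_t-\tfrac12\mathbf 1\{s_t\text{ is a road}\}.
$$

At the first step of a chunk, $b_t$ is independent of the chunk's sign. Afterwards it changes only when the learner leaves a home. Let $X$ be the number of departures and $X'$ the number of steps on roads, up to time $n\ell$. Then $\mathbb E\sum_t\xi_tb_t\le2h\,\mathbb EX$. Departures exceed arrivals by at most one, so $\mathbb EX\le\mathbb EX'/h+1$. The learner's expected reward is therefore at most $\frac34n\ell+\frac h2$.

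**The comparator.** Let $\tau'=\min\{\tau,\ell\}\ge16h$ and $\gamma=8/\tau'$. In a segment with majority sign $b$, the comparator leaves home $-b$ with probability $\gamma$ and otherwise plays *stay*. It keeps its last policy until time $T$.

Under this policy, $b$ is absorbing and is reached in expected time at most $1/\gamma+2h\le\tau'/4$. Every window of $\tau$ steps contains at least $\tau'/2$ consecutive steps under one policy. Those steps lead from every state to $b$ with probability at least $1/2$. Hence the comparator is $\tau$-mixing.

Each segment boundary contributes at most $2\gamma$ to $P_T$. The pair $(s^c_t,a^c_t)$ changes at most four times within a segment and once at a boundary. The measure $\bar P_T$ is at most twice the expected number of changes. This proves (18).

Condition on the majority signs of all segments. The comparator's trajectory is then independent of the chunk signs. By symmetry, $\mathbb E[\xi_t\mid\text{majorities}]=\eta b$, where $\eta Q$ is the expected absolute sum of $Q$ uniform signs. Khintchine's inequality gives $\eta\ge1/\sqrt{2Q}$. In each segment, the expected time on roads is at most $2h$, and the expected time away from $b$ is at most $\ell/4$. The expected reward per segment is thus at least

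$$
\frac34(\ell-2h)+\frac\eta4\cdot\frac\ell2\ge\frac34\ell+h\Big(\frac{\sqrt Q}{12}-\frac32\Big).
$$

Consequently the expected regret is at least

$$
nh\Big(\frac{\sqrt Q}{12}-2\Big)\ge\frac{nh\sqrt Q}{24}\ge\frac{\sqrt{HTn}}{108}.
$$

Some fixed choice of the signs attains this bound. ∎

## Appendix H: Proof of Proposition 2

**Part 1.** The states are $\pm1$, and $s_1=1$. One action always flips the state. The other flips it with probability $1-1/T$. Define the phase $\chi_t=(-1)^{t-1}s_t$. For a uniform sign $\xi$, the reward is $\mathbf 1\{\chi_t=\xi\}$ in the last $\ell=T/10$ steps and zero before.

At the first rewarded step, the learner's phase is independent of $\xi$. It changes afterwards with probability at most $0.1$. So the learner earns at most $0.6\ell$ in expectation. If $\xi=1$, always playing the first action earns $\ell$. If $\xi=-1$, always playing the second earns at least $\frac12(1-e^{-1.8})\ell>0.4\ell$. The average regret is at least $0.1\ell$.

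**Part 2.** We adapt the cycle construction of Chandrasekaran and Tewari (2021). An action names the next state and a sign, so the MDP is $1$-recoverable. The reward is one if the named sign equals a fresh uniform sign, and zero otherwise. The learner earns $T/2$ in expectation. The comparator cycles through all states, and at each state it names the majority sign over its visits. By Khintchine's inequality, its expected advantage is at least $\frac S2\sqrt{T/(2S)}$. ∎

## Appendix I: Supporting Lemmas

**Lemma 5** (after Kendall, 1959)**.** *Let $M$ be a stochastic matrix and let $x,s$ be states. On $0\le n\le T$, the sequence $M^n(x,s)$ is a finite nonnegative combination, with total weight at most one, of sequences $\mathbf 1\{n\ge i\}\cos(\omega(n-i))$ with $i\ge0$ and $\omega\in[0,\pi]$.*

*Proof.* Decomposing by the time $i$ of the first visit to $s$ reduces the claim to the sequence $a_n=M^n(s,s)$. Let $F$ be the generating function of the first return time. For $|z|<1$, we have $|F(z)|<1$ and $\sum_na_nz^n=1/(1-F(z))$. So for $z=\gamma e^{\mathrm i\omega}$ with $0<\gamma<1$,

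$$
1+2\sum_{n\ge1}\gamma^na_n\cos(n\omega)=2\operatorname{Re}\frac1{1-F(z)}-1=\frac{1-|F(z)|^2}{|1-F(z)|^2}\ge0 .
$$

The left side is a probability density relative to the uniform law on $[0,\pi]$. Under it, $\cos(n\omega)$ has mean $\gamma^na_n$. Thus $(\gamma^na_n)_{n\le T}$ lies in the convex hull of the vectors $(\cos n\omega)_{n\le T}$. This hull is compact, so we may let $\gamma\to1$. ∎

**Lemma 6.** *For a distribution $p$, let $D_p(x)=\sum_sx(s)^2/(p(s)+|x(s)|)$, with $0/0=0$. Let $p'$ be another distribution.*

*(i) $D_p(x)\le\|x\|_1$, and $D_p$ satisfies the parallelogram inequality*
$$
D_p(x+y)+D_p(x-y)\le2D_p(x)+2D_p(y).
$$

*(ii) $\sum_s\sqrt{p(s)p'(s)}\le1-D_p(p'-p)/8$.*

*(iii) If $L\ge1$ and $p'\ge e^{-L}$ everywhere, then $\sum_sp(s)(p(s)/p'(s))^{1/L}\le1+12D_p(p'-p)$.*

*Proof.* (i) The first claim is immediate. Each summand is $\varphi(x(s)^2)$, where $\varphi(z)=z/(p(s)+\sqrt z)$ is concave with $\varphi(0)=0$. Concavity and subadditivity give

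$$
\varphi((x+y)^2)+\varphi((x-y)^2)\le2\varphi(x^2+y^2)\le2\varphi(x^2)+2\varphi(y^2).
$$

(ii) We have $1-\sum\sqrt{pp'}=\frac12\sum(p'-p)^2/(\sqrt p+\sqrt{p'})^2$, and $(\sqrt p+\sqrt{p'})^2\le4(p+|p'-p|)$.

(iii) Let $\kappa(x)=x^{-1/L}-1+(x-1)/L$. The left side equals

$$
1+\sum_{s:\,p(s)>0}p(s)\,\kappa\Big(\frac{p'(s)}{p(s)}\Big)+\frac1L\sum_{s:\,p(s)=0}p'(s).
$$

It suffices to show that $\kappa(x)\le12(x-1)^2/(1+|x-1|)$ for $x\ge e^{-L}$. If $x\le1/2$, then $\kappa(x)\le e-1$ and the right side is at least $2$. If $x\ge1/2$, Bernoulli's inequality gives $x^{-1/L}\le1+(1/x-1)/L$. Hence $\kappa(x)\le(x-1)^2/x\le3(x-1)^2/(1+|x-1|)$. ∎

**Lemma 7.** *Let $G,f\ge0$ be continuous functions on a Euclidean space that satisfy the parallelogram inequality, with $e^{-G}$ integrable. If $G(y)\le1$ and $f(y)\le1$, then*

$$
\log\int e^{-G}-\log\int e^{-G-f}\ge f(y)/26 .
$$

*Proof.* Let $\bar f=\min\{f,1\}$. For every $x$, at least one $x'\in\{x+y,x-y\}$ has $G(x')\le G(x)+G(y)\le G(x)+1$. Both choices satisfy $f(y)\le2f(x)+2f(x')$, and hence $\bar f(x)+\bar f(x')\ge f(y)/2$. Therefore

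$$
\tfrac12f(y)e^{-G(x)}\le\bar f(x)e^{-G(x)}+e\sum_{\pm}\bar f(x\pm y)e^{-G(x\pm y)} .
$$

Integrating shows that $\mathbb E\bar f\ge f(y)/(2+4e)$ under the density proportional to $e^{-G}$. Finally,

$$
-\log\mathbb Ee^{-f}\ge\mathbb E[1-e^{-f}]\ge\tfrac12\mathbb E\bar f\ge f(y)/26. \qquad∎
$$
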